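\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EV}{\mathbb{E}}
\newcommand{\Rel}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\RR}[1]{\mathcal{R}_{\mathrm{#1}}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Common sum reconstruction among many terminals:
exact broadcast rates for noisy observations of a Gaussian source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Common Sum Reconstruction (CSR) among $m$ terminals that share a broadcast medium. Each terminal holds the sum of a batch of noisy Gaussian observations of one hidden Gaussian source. All terminals must output the same estimate of the overall sum, under a mean squared error constraint. For scalar sources and one round of messages, we determine the entire rate distortion region for every $m$. This holds at all distortions when the batch sizes are equal, and below an explicit distortion threshold when they are arbitrary. With unlimited interaction, we determine the region for two scalar terminals, and the minimum total rate for any number of statistically identical terminals with vector sources. Interaction brings no gain in these two cases. The converses rest on an entropy inequality that holds conditionally on the transcript of any protocol.
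\end{abstract}

\begin{IEEEkeywords}
source coding, common reconstruction, all-reduce, interactive communication, Gaussian CEO problem
\end{IEEEkeywords}

\section{Introduction}

Consider $m\geq2$ terminals connected by a noiseless broadcast medium. Terminal $j$ observes a sequence $X_j^n$, broadcasts at rate $R_j$, and outputs an estimate $\hZ_j^n$ of $Z^n=X_1^n+\dots+X_m^n$. The estimates must meet a distortion constraint, and all of them must coincide with high probability. For $m=2$ this is the Common Sum Reconstruction (CSR) problem of Adikari and Draper \cite{AD}, who gave inner and outer bounds for a doubly symmetric binary source.

Two features make a tight converse difficult. First, each terminal can use its own source to decode the messages. The agreed estimate therefore need not be a function of the messages, and converses for a central decoder do not apply. Second, a terminal cannot freely use its own source to refine the estimate, since the others must reproduce the result. Converses that treat each decoder separately miss this cost.

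The application behind \cite{AD} is synchronous Stochastic Gradient Descent (SGD). There, many workers hold noisy real-valued estimates of one gradient, and they must all apply the same update. We treat the Gaussian model of this application, in which $X_j$ is the sum of a batch of independent noisy observations of a hidden source $S$. We obtain three exact results under squared error.
\begin{itemize}
\item For scalar sources and one round of messages, Theorem~\ref{thm:region} gives the entire rate region for every $m$. It covers equal or nearly equal batch sizes at all distortions, and arbitrary batch sizes below an explicit distortion threshold.
\item For two positively correlated scalar sources, Theorem~\ref{thm:two} gives the entire region with unlimited interaction.
\item For any number of statistically identical terminals with vector sources, Theorem~\ref{thm:vector} gives the minimum total rate with unlimited interaction, for every distortion matrix.
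\end{itemize}
In each case it is optimal to run one Common Reconstruction (CR) code \cite{Steinberg} per terminal, with joint decoding.

The closest earlier result is due to Rezagah and Erkip \cite{RE}, who characterize two-terminal interactive computation with CR for finite alphabets. Their Theorem~2 also states a region for linear functions of two scalar Gaussian sources, from which they conclude that one simultaneous exchange suffices. That region turns out to be only an outer bound (see Sec.~\ref{sec:compare}), although Theorem~\ref{thm:two} confirms their conclusion for the sum. With a central decoder in place of the $m$ terminals, our problem becomes the Gaussian CEO problem, solved in \cite{Oohama,PTR} and studied with interaction in \cite{PRT}. Lossy averaging without the CR constraint is studied in \cite{SE,YGK}. Order-optimal bounds for agreeing on a mean are given in \cite{Davies}.

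Sec.~\ref{sec:defs} sets up the problem and Sec.~\ref{sec:inner} gives the inner bound. Sec.~\ref{sec:ineq} proves the entropy inequality, and Sec.~\ref{sec:outer} derives the three theorems from it. Sec.~\ref{sec:compare} compares the exact rates with other bounds, and Sec.~\ref{sec:concl} lists what is left open.

\section{Definitions and notations}\label{sec:defs}

Logarithms are natural, $h(\cdot)$ is differential entropy, and $\preceq$ is the positive semidefinite order. Let $[m]=\{1,\dots,m\}$. For $B\subseteq[m]$ we write $B^c=[m]\setminus B$, $X_B=(X_j)_{j\in B}$ and $R(B)=\sum_{j\in B}R_j$.

Let $\theta_0,\dots,\theta_m$ be positive definite $d\times d$ matrices, and let $\Theta=\theta_0+\dots+\theta_m$. The source letters are i.i.d.\ copies of
\begin{equation}\label{eq:model}
X_j=\theta_jS+N_j,\qquad j\in[m],
\end{equation}
where $S\sim\Nor(0,\theta_0^{-1})$ and the $N_j\sim\Nor(0,\theta_j)$ are independent. The joint density is proportional to
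\begin{equation}\label{eq:density}
\exp\Big(-\tfrac12s\tp\Theta s+\sum_js\tp x_j-\tfrac12\sum_jx_j\tp\theta_j^{-1}x_j\Big).
\end{equation}
Hence the sum $Z=\sum_jX_j$ satisfies
\begin{equation}\label{eq:backward}
\Theta S=Z+N_0,
\end{equation}
where $N_0\sim\Nor(0,\Theta)$ is independent of $X_{[m]}$.

We use two cases of \eqref{eq:model}. In the \emph{scalar} case $d=1$, and $\theta_j>0$ plays the role of the batch size of terminal $j$. The precision matrix of $X_{[m]}$ is $\diag(1/\theta_j)-\mathbf{1}\mathbf{1}\tp/\Theta$. Every positive definite matrix with equal negative off-diagonal entries has this form. The scalar case thus includes every nondegenerate Gaussian pair with positive correlation (cf.\ \cite{WTV}), and every nondegenerate exchangeable Gaussian source with positive correlation.

In the \emph{identical vector} case, $\theta_1=\dots=\theta_m=I$ and $\theta_0$ is arbitrary. After a linear change of coordinates, this covers $X_j=S+N_j$ with any nonsingular signal covariance and any nonsingular noise covariance common to the terminals.

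An \emph{interactive scheme} of length $n$ is a finite sequence of broadcasts whose speakers and finite alphabets are fixed in advance. The number of broadcasts is unrestricted and may grow with $n$. Each broadcast is a function of the speaker's source sequence and the earlier broadcasts. The rate of terminal $j$ is $1/n$ times the sum of the logarithms of its alphabet sizes. The output $\hZ_j^n$ is a function of $X_j^n$ and the transcript $M$. In a \emph{one-round scheme}, which is the setting of \cite{AD}, $M=(M_1,\dots,M_m)$ and $M_j$ is a function of $X_j^n$ alone.

Fix a $d\times d$ matrix $D\succ0$. A rate vector $(R_1,\dots,R_m)$ is achievable if, for every $\epsilon>0$ and all large $n$, some scheme has rates at most $R_j+\epsilon$ and satisfies
\begin{gather*}
\frac1n\sum_{i=1}^n\EV\big[(Z_i-\hZ_{j,i})(Z_i-\hZ_{j,i})\tp\big]\preceq D+\epsilon I,\quad j\in[m],\\
\Pr(\hZ_1^n=\dots=\hZ_m^n)\geq1-\epsilon.
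\end{gather*}
The achievable vectors form the set $\RR{CSR}(D)$ for one-round schemes and the set $\RR{INT}(D)$ for interactive schemes.

In the scalar case we assume $0<D\leq\sigma_Z^2$, the variance of $Z$, since larger distortions need no communication. Put
\[
\Delta=\frac{\Theta D}{\Theta+D},\qquad T=\Theta-\Delta.
\]
Then $D\leq\sigma_Z^2$ is equivalent to $\Delta\leq\sum_{j\geq1}\theta_j$, that is, to $T\geq\theta_0$. For $w\in\prod_{j\in[m]}(0,\theta_j]$ and $k\notin B$, define
\begin{gather*}
r_j=\frac12\log\frac{\theta_j}{w_j},\qquad
\tau_B=\theta_0+\sum_{j\in B^c}(\theta_j-w_j),\\
\varphi_k(B,w)=\sum_{j\in B}r_j+\frac12\log\frac{T+w_k}{\tau_B+w_k}.
\end{gather*}
Let $\RR{G}(D)$ be the set of rate vectors for which some such $w$ satisfies $\sum_jw_j=\Delta$ and
\begin{equation}\label{eq:region}
R(B)\geq\varphi_k(B,w)\quad\text{for all }B\subset[m],\ k\in B^c.
\end{equation}

\section{Inner bound with Steinberg's CR problem}\label{sec:inner}

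A CR code \cite{Steinberg} uses side information to decode a bin index, but not to improve the reconstruction. The first inner bound of \cite{AD} runs two such codes in opposite directions. Its $m$-terminal version is as follows.

\begin{prop}\label{prop:inner}
Let $U_j=L_jX_j+N_j'$, where the $L_j$ are matrices and the $N'_j$ are independent standard Gaussian noises. Suppose that $\Cov(Z|U_{[m]})\preceq D$ and
\begin{equation}\label{eq:BT}
R(B)\geq I(X_B;U_B|U_{B^c},X_k)
\end{equation}
for all $B$ and $k\in B^c$. Then $(R_1,\dots,R_m)\in\RR{CSR}(D)$. In particular, $\RR{G}(D)\subseteq\RR{CSR}(D)$ in the scalar case.
\end{prop}

\begin{proof}
We use the standard random quantize-and-bin code with decoder side information \cite{Gastpar}, \cite[Ch.~12]{EK}. For finite alphabets, the selected codewords $U_1^n,\dots,U_m^n$ are jointly typical with the sources with high probability. A decoder holding $X_k^n$ recovers the other terminals' codewords if \eqref{eq:BT} holds strictly for every nonempty $B\not\ni k$. By the union bound, one code serves all $m$ decoders. Each terminal applies the same letterwise estimator to $U_{[m]}^n$, so the outputs agree with high probability. The Gaussian statement follows by the usual fine quantization of sources and test channels \cite[Ch.~3]{EK}.

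To evaluate the bound, take $0\prec w_j\preceq\theta_j$ and $L_j\tp L_j=w_j^{-1}-\theta_j^{-1}$. Then $\Cov(X_j|S,U_j)=w_j$. Observing $U_j$ adds $\theta_j-w_j$ to the precision of $S$, while observing $X_j$ adds $\theta_j$. So $S$ has precision $\Theta-\sum_jw_j$ given $U_{[m]}$, and \eqref{eq:backward} gives
\begin{equation}\label{eq:Gdist}
\Cov(Z|U_{[m]})^{-1}=\Big(\sum_jw_j\Big)^{-1}-\Theta^{-1}.
\end{equation}
The right side of \eqref{eq:BT} equals
\begin{equation}\label{eq:Grate}
\sum_{j\in B}I(X_j;U_j|S)+I(S;U_B|U_{B^c},X_k).
\end{equation}
In the scalar case with $\sum_jw_j=\Delta$, the distortion is $D$ and \eqref{eq:Grate} is $\varphi_k(B,w)$.
\end{proof}

\section{An entropy inequality for transcripts}\label{sec:ineq}

Conditioning on a transcript multiplies the source density by one factor per terminal (see, e.g., \cite{HLPS}). It therefore preserves the cross terms $s\tp x_j$ in \eqref{eq:density}. The next inequality exploits this fact.

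\begin{prop}\label{prop:key}
Let $(S,X)\in\Rel^\ell\times\Rel^\ell$ have density $\mu(s,x)=a(s)b(x)p(s,x)$. Here $a,b\geq0$ are bounded and measurable, and $p$ is a Gaussian density whose precision matrix has off-diagonal block $-I$. Let $K=\Cov(S)$ and $C=\EV[\Cov(X|S)]$. Take any matrices $T,V\succ0$, set $G=(T+V)^{-1}$, and let $\lambda>0$ satisfy $\lambda V^{-1}\succeq G$. Then
\begin{align}
&2h(S|X)+2\lambda h(X|S)\notag\\
&\quad\leq\log\det(2\pi eG)+\lambda\log\det(2\pi eV)\notag\\
&\qquad+\tr\big[TGT(K-T^{-1})\big]\notag\\
&\qquad+\tr\big[(\lambda V^{-1}-G)(C-V)\big].\label{eq:key}
\end{align}
\end{prop}

The proof uses the classical heat-flow formula for relative entropy \cite{BGL}. The main step is to run two flows in opposite directions, so that $S$ is smoothed more as $X$ is smoothed less. This is a continuous analogue of conditioning on the past of one source and the future of the other, as in Kaspi's converse \cite{Kaspi}.

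\begin{proof}
The hypotheses are invariant under translation of $S$. It thus suffices to prove \eqref{eq:key} with $K=\EV[SS\tp]$.

\emph{Step 1: a reference law.} Let $\gamma$ be the Gaussian density proportional to
\[
\exp\big(-\tfrac12s\tp G^{-1}s+s\tp x-\tfrac12x\tp V^{-1}x\big).
\]
It is normalizable because $G^{-1}-V=T\succ0$. Under $\gamma$, $S$ given $X$ is $\Nor(GX,G)$, and $X$ given $S$ is $\Nor(VS,V)$. Since $p$ and $\gamma$ have the same cross term, $\mu=f(s)g(x)\gamma$ for some $f,g\geq0$. Until Step~4 we assume that each of $f$ and $g$ is a positive constant plus a nonnegative smooth function of compact support. This justifies all differentiations and integrations by parts below.

We write $\EV$ for expectation under $\mu$ and $\EV_\gamma$ for expectation under $\gamma$. Define
\begin{gather*}
\xi=G^{-1}S-X,\qquad\eta=V^{-1}X-S,\\
\delta_1=\EV\log\frac{\mu(S|X)}{\gamma(S|X)},\qquad
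\delta_2=\EV\log\frac{\mu(X|S)}{\gamma(X|S)}.
\end{gather*}
Then $\nabla_s\gamma=-\xi\gamma$, $\nabla_x\gamma=-\eta\gamma$ and $\xi+V\eta=TS$. Moreover,
\begin{equation}\label{eq:hdelta}
\begin{aligned}
2h(S|X)&=\log\det(2\pi eG)+\EV[\xi\tp G\xi]-\ell-2\delta_1,\\
2h(X|S)&=\log\det(2\pi eV)+\EV[\eta\tp V\eta]-\ell-2\delta_2.
\end{aligned}
\end{equation}

\emph{Step 2: opposite heat flows.} Let $\Gamma$ be the covariance of $\gamma$. The matrices $\Gamma-\diag(G,0)$ and $\Gamma-\diag(0,V)$ are the covariances of $(GX,X)$ and $(S,VS)$ under $\gamma$. Their convex combinations are therefore positive semidefinite. So for each $t\in[0,1]$ we can realize $\gamma$ as
\[
S=S_t+Y_t,\qquad X=X_t+Y_t',
\]
where the Gaussian pair $(S_t,X_t)$, the noise $Y_t\sim\Nor(0,tG)$ and the noise $Y_t'\sim\Nor(0,(1-t)V)$ are independent. Extend $\mu$ to these variables by weighting with $f(S)g(X)$. Set
\begin{align*}
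f_t(s)&=\EV_\gamma f(s+Y_t),&\alpha_t&=\nabla\log f_t(S_t),\\
g_t(x)&=\EV_\gamma g(x+Y'_t),&\beta_t&=\nabla\log g_t(X_t).
\end{align*}
We claim that
\begin{gather}
\EV[\alpha_t\beta_t\tp]=\EV[\xi\eta\tp]+I,\label{eq:cross}\\
\EV[\beta_t|S]=\EV[\eta|S]=:\bar\eta,\label{eq:mean}\\
2\delta_1=\int_0^1\EV[\alpha_t\tp G\alpha_t]\,dt,\label{eq:flow1}\\
2\delta_2=\int_0^1\EV[\beta_t\tp V\beta_t]\,dt.\label{eq:flow2}
\end{gather}

For \eqref{eq:cross}, averaging over the independent noises gives
\begin{align*}
\EV[\alpha_t\beta_t\tp]&=\EV_\gamma[\nabla f_t(S_t)\nabla g_t(X_t)\tp]\\
&=\EV_\gamma[\nabla f(S)\nabla g(X)\tp].
\end{align*}
Now integrate by parts in $s$ and in $x$, using $\nabla_s\nabla_x\tp\gamma=(\xi\eta\tp+I)\gamma$.

For \eqref{eq:mean}, the same steps show that for every bounded $\psi$,
\[
\EV[\psi(S)\beta_t]=\EV_\gamma[\psi(S)f(S)\nabla g(X)]=\EV[\psi(S)\eta].
\]

For \eqref{eq:flow1}, note that under $\gamma$ the law of $S_t$ given $X$ is $\Nor(GX,(1-t)G)$. Let
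\[
\Phi(t)=\EV_\gamma[g(X)\,(f_t\log f_t)(S_t)].
\]
Since $\mu(s|x)/\gamma(s|x)=f(s)/f_1(Gx)$, we have $\delta_1=\Phi(0)-\Phi(1)$. With $\mathcal L=\frac12\tr(G\nabla^2)$ we have $\partial_tf_t=\mathcal Lf_t$, and so
\begin{align*}
\Phi'(t)&=\EV_\gamma\big[g(X)\,(\partial_t-\mathcal L)(f_t\log f_t)(S_t)\big]\\
&=-\tfrac12\EV_\gamma\big[g(X)f_t(S_t)\,\alpha_t\tp G\alpha_t\big]
=-\tfrac12\EV[\alpha_t\tp G\alpha_t].
\end{align*}
This proves \eqref{eq:flow1}. Exchanging the two variables and replacing $t$ by $1-t$ proves \eqref{eq:flow2}.

\emph{Step 3: completing a square.} Let $Q=\lambda V-VGV$, which is positive semidefinite by hypothesis. For all vectors $\alpha,\beta$,
\begin{align}
\alpha\tp G\alpha+\lambda\beta\tp V\beta
&=(\alpha+V\beta)\tp G(\alpha+V\beta)\notag\\
&\quad-2\alpha\tp GV\beta+\beta\tp Q\beta.\label{eq:square}
\end{align}
Apply this to $(\alpha_t,\beta_t)$, drop the first term on the right, take expectations, and integrate over $t$. By \eqref{eq:cross}--\eqref{eq:flow2} and Jensen's inequality,
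\[
2\delta_1+2\lambda\delta_2\geq-2\EV[\xi\tp GV\eta]-2\tr(GV)+\EV[\bar\eta\tp Q\bar\eta].
\]
Substitute this in \eqref{eq:hdelta}, and apply \eqref{eq:square} to $(\xi,\eta)$. The left side of \eqref{eq:key} exceeds the two log-determinant terms by at most
\begin{align*}
&\EV[S\tp TGTS]+\EV[\eta\tp Q\eta]-\EV[\bar\eta\tp Q\bar\eta]\\
&\quad-(1+\lambda)\ell+2\tr(GV).
\end{align*}
The vector $\eta-\bar\eta$ has covariance $V^{-1}CV^{-1}$. Hence the first line equals $\tr(TGTK)+\tr[(\lambda V^{-1}-G)C]$. Since $\tr(TG)+\tr(VG)=\ell$, the second line equals $-\tr(TG)-\tr[(\lambda V^{-1}-G)V]$. This is \eqref{eq:key}.

\emph{Step 4: removing the regularity assumption.} First restrict $a$ and $b$ to large balls, so that $f$ and $g$ are bounded and compactly supported. Then mollify $f$ and $g$ and add a small constant. In each approximation, the renormalized densities converge almost everywhere and are dominated by a multiple of one Gaussian density. The same is then true of their marginals. By dominated convergence, the second moments and the joint and marginal entropies converge.

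The matrix $C$ converges as well. It is the integral over $s$ of $\mu(s)\Cov(X|S=s)$. This integrand converges almost everywhere on the set where the limiting marginal is positive. Its trace is at most $\int|x|^2\mu(s,x)\,dx$, which is dominated and tends to zero almost everywhere off that set. Thus \eqref{eq:key} passes to both limits.
\end{proof}

\section{Outer bounds with the CEO problem}\label{sec:outer}

\subsection{Announcing the reconstruction}

The outer bound of \cite{AD} drops the CR constraint. We use the constraint instead: if terminal~1 were to announce its output, the other terminals would learn almost nothing new.

Fix an achievable rate vector and a sequence of schemes with $\epsilon\to0$ and $n\to\infty$. Let $q(z)$ be $z$ rounded to the grid $\epsilon\mathbb Z^d$ if $|z|\leq1/\epsilon$, and let $q(z)=0$ otherwise. Apply $q$ letter by letter and set
\[
W=(M,q(\hZ_1^n)).
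\]
The range of $q$ has logarithmic size $O(\log(1/\epsilon))$. The CR constraint and Fano's inequality therefore give
\begin{equation}\label{eq:fano}
H(W|M,X_k^n)=o(n),\qquad k\in[m].
\end{equation}

Let $D_n=\frac1n\sum_i\EV[\Cov(Z_i|W)]$. This matrix is positive definite because $W$ is finite-valued. On average over $i$, the event $|\hZ_{1,i}|>1/\epsilon$ has probability $O(\epsilon^2)$. By the Cauchy--Schwarz inequality, applying $q$ adds at most $O(\epsilon)I$ to the error matrix. Hence
\begin{equation}\label{eq:Dn}
D_n\preceq D+o(1)I,\qquad D_n\preceq\Cov(Z).
\end{equation}

The variable $W$ is the transcript of an interactive scheme. By induction over the broadcasts, each of its level sets is a product of $m$ sets, one per terminal. The sequences $X_j^n$ are thus independent given $(S^n,W)$, as they are given $S^n$. Since $W$ is a function of the sources,
\begin{equation}\label{eq:additive}
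H(W|S^n,X_{B^c}^n)=\sum_{j\in B}I(X_j^n;W|S^n).
\end{equation}

Define $\Delta_n=(D_n^{-1}+\Theta^{-1})^{-1}$, $T_n=\Theta-\Delta_n$ and
\[
C_j=\frac1n\sum_i\EV[\Cov(X_{j,i}|S^n,W)].
\]
We have
\begin{equation}\label{eq:cov}
\frac1n\sum_i\EV[\Cov(S_i|W)]=T_n^{-1},\qquad\sum_jC_j\preceq\Delta_n.
\end{equation}
For the first relation, \eqref{eq:backward} shows that the left side is $\Theta^{-1}(D_n+\Theta)\Theta^{-1}=T_n^{-1}$. For the second we argue as in \cite{WCW}. By conditional independence, $\sum_jC_j$ is the average error covariance of the best estimate of $Z_i$ from $(S^n,W)$. By \eqref{eq:backward}, a linear estimate of $Z_i-\EV[Z_i|W]$ from $\Theta S_i-\EV[Z_i|W]$ already attains $\Delta_n$.

Given any value of $W$ of positive probability, the pair $(S^n,X_k^n)$ satisfies the hypothesis of Proposition~\ref{prop:key}. Here $p$ is its unconditional density and $b$ is the indicator of the set of terminal $k$. The function $a(s^n)$ is the probability, given $s^n$, that the other sources fall in their sets. Apply \eqref{eq:key} with $n$ diagonal copies of $T_n$ and of a $d\times d$ matrix $V\succ0$, and average over $W$. By \eqref{eq:cov}, the term containing $K$ averages to zero. So if $G=(T_n+V)^{-1}\preceq\lambda V^{-1}$, then
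\begin{align}
&\tfrac2n\big[h(S^n|X_k^n,W)+\lambda h(X_k^n|S^n,W)\big]\notag\\
&\quad\leq\log\det(2\pi eG)+\lambda\log\det(2\pi eV)\notag\\
&\qquad+\tr\big[(\lambda V^{-1}-G)(C_k-V)\big].\label{eq:avg}
\end{align}

\subsection{An outer bound for scalar sources}

We need one published result, the main lemma in the converse for the Gaussian CEO problem.

\begin{lem}[\cite{Oohama,PTR}]\label{lem:ceo}
In the scalar case, let each $M_j$ be a finite-valued function of $X_j^n$. Then for every $A\subseteq[m]$,
\[
\theta_0e^{\frac2nI(S^n;M_A)}\leq\theta_0+\sum_{j\in A}\theta_j\big(1-e^{-\frac2nI(X_j^n;M_j|S^n)}\big).
\]
\end{lem}

\begin{prop}\label{prop:outer}
In the scalar case, let $(R_1,\dots,R_m)\in\RR{INT}(D)$. There is a $w\in\prod_j(0,\theta_j]$ with
\begin{equation}\label{eq:slack}
\sum_jw_j\leq\Delta,\qquad R_j\geq r_j\ \text{ for all }j,
\end{equation}
such that $R(B)\geq\varphi_k(B,w)$ whenever $B=[m]\setminus\{k\}$. If the rate vector lies in $\RR{CSR}(D)$, then $w$ can be chosen to satisfy all of \eqref{eq:region}.
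\end{prop}

\begin{proof}
For each scheme in the sequence, define $w_j\in(0,\theta_j]$ by $h(X_j^n|S^n,W)=\frac n2\log(2\pi ew_j)$. Then $I(X_j^n;W|S^n)=nr_j$. The maximum entropy bound gives $w_j\leq C_j$. So \eqref{eq:Dn} and \eqref{eq:cov} give $\sum_jw_j\leq\Delta+o(1)$ and $T_n\geq T-o(1)$.

Given $X_{B^c}^n$, the transcript is determined by the broadcasts of the terminals in $B$. Together with \eqref{eq:fano}, this gives
\begin{equation}\label{eq:cut}
nR(B)\geq H(W|X_{B^c}^n)-o(n),\qquad B\neq[m].
\end{equation}
In particular, $R_j\geq r_j-o(1)$ by \eqref{eq:additive}.

Now take $V=w_k$ and $\lambda=w_k/(T_n+w_k)$ in \eqref{eq:avg}. The trace vanishes and the terms multiplied by $\lambda$ cancel, leaving
\begin{equation}\label{eq:gain}
h(S^n|X_k^n,W)\leq\frac n2\log\frac{2\pi e}{T_n+w_k}.
\end{equation}
For $B=[m]\setminus\{k\}$, \eqref{eq:additive} and \eqref{eq:gain} yield
\begin{align*}
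H(W|X_k^n)&=n\sum_{j\in B}r_j+I(S^n;W|X_k^n)\\
&\geq n\sum_{j\in B}r_j+\frac n2\log\frac{T_n+w_k}{\theta_0+\theta_k}.
\end{align*}
Here $\theta_0+\theta_k=\tau_B+w_k$, so \eqref{eq:cut} gives $R(B)\geq\varphi_k(B,w)-o(1)$.

Suppose next that the schemes have one round, and take any $B$ and $k\in B^c$. By \eqref{eq:fano} and \eqref{eq:additive},
\begin{align}
nR(B)+o(n)&\geq H(W|M_{B^c},X_k^n)\notag\\
&\geq n\sum_{j\in B}r_j+h(S^n|M_{B^c},X_k^n)\notag\\
&\quad-h(S^n|X_k^n,W).\label{eq:oneround}
\end{align}
Apply Lemma~\ref{lem:ceo} to $A=B^c$, with $M_k$ replaced by finer and finer quantizations of $X_k^n$. Bound the $k$th term of the sum by $\theta_k$. In the other terms use $I(X_j^n;M_j|S^n)\leq nr_j$. In the limit,
\[
h(S^n|M_{B^c},X_k^n)\geq\frac n2\log\frac{2\pi e}{\tau_B+w_k}.
\]
With \eqref{eq:gain} and \eqref{eq:oneround}, this gives $R(B)\geq\varphi_k(B,w)-o(1)$.

Finally, $r_j\leq R_j+o(1)$ keeps each $w_j$ away from zero. Passing to a convergent subsequence of the vectors $w$ removes the $o(1)$ terms.
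\end{proof}

Inequality \eqref{eq:gain} expresses the cost of agreement. If the terminals share an estimate of $S$ with precision $T_n$, then terminal $k$ must learn as much as a Gaussian observer with precision $T_n+w_k$. For a pair $W=(U,U')$ with $U-X_k^n-S^n-U'$ a Markov chain, \eqref{eq:gain} follows from the inequality of Courtade and Jiao \cite{CJ}. Our $W$ need not have that form even for one-round schemes, because the announced output depends on the other terminals' messages.

\subsection{The rate region with one round}

The bounds of Propositions~\ref{prop:inner} and~\ref{prop:outer} differ in that the latter allows $\sum_jw_j<\Delta$. We now remove this slack. Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest of $\theta_1,\dots,\theta_m$.

\begin{thm}\label{thm:region}
Consider the scalar case with $m\geq2$ and $0<D\leq\sigma_Z^2$. If
\begin{equation}\label{eq:cond}
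\min\{\theta_{\max},\Delta\}\leq\theta_0+\theta_{\min},
\end{equation}
then $\RR{CSR}(D)=\RR{G}(D)$. In particular, this holds for every $D$ when $\theta_1=\dots=\theta_m$, and for arbitrary batch sizes when $D\leq\theta_0+\theta_{\min}$.
\end{thm}

\begin{proof}
Fix a rate vector in $\RR{CSR}(D)$. The set of $w\in\prod_j(0,\theta_j]$ satisfying \eqref{eq:region} and \eqref{eq:slack} is compact, and it is nonempty by Proposition~\ref{prop:outer}. Choose $w$ in this set to maximize $\sum_jw_j$. By Proposition~\ref{prop:inner}, it suffices to show that $\sum_jw_j=\Delta$. Suppose instead that $\sum_jw_j<\Delta$, so that $\tau_\emptyset>T\geq\theta_0$.

Call terminal $j$ \emph{active} if $w_j<\theta_j$. Some terminal is active because $\tau_\emptyset>\theta_0$. Call $B$ \emph{$k$-tight} if $k\notin B$ and $R(B)=\varphi_k(B,w)$, and \emph{tight} if it is $k$-tight for some $k$. We make three observations.

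First, every tight $B$ has $\tau_B\leq T$, because $R(B)\geq\sum_{j\in B}r_j$. Thus $\tau_B<\tau_\emptyset$, and $B$ contains an active terminal.

Second, the $k$-tight sets are closed under intersection. Indeed, $-\log(\tau_B+w_k)$ is a convex function of $\sum_{j\in B}(\theta_j-w_j)$, so $\varphi_k(\cdot,w)$ is supermodular. Hence $R(B)-\varphi_k(B,w)$ is nonnegative and submodular on the subsets of $[m]\setminus\{k\}$. The zeros of such a function are closed under intersection.

Third, let $a$ be a terminal with the smallest $w_a$. Then every tight set that omits $a$ is $a$-tight. This holds because $(T+x)/(\tau_B+x)$ is nonincreasing in $x$ when $\tau_B\leq T$.

It follows that there is an active terminal $b$ lying in every tight set that omits $a$. (If there is no such set, take any active $b$.) If $a$ is active, let $J=\{a,b\}$. If $a$ is not active, deleting it from a tight set leaves $\varphi_k$ unchanged and does not increase $R(B)$. The smaller set is then tight and contains $b$, so we let $J=\{b\}$. In both cases $J$ consists of at most two active terminals and meets every tight set.

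Increase $w_i$ by the same small amount for each $i\in J$. Let $B$ be $k$-tight. We have
\[
2\frac{\partial\varphi_k(B,w)}{\partial w_i}=
\begin{cases}
-1/w_i,&i\in B,\\
1/(T+w_k),&i=k,\\
1/(\tau_B+w_k),&\text{otherwise}.
\end{cases}
\]
Put $c=\theta_0+\theta_{\min}$. Since $T+w_k\geq\tau_B+w_k\geq\theta_0+\theta_k\geq c$, the last two expressions are at most $1/c$. For $i\in J$, \eqref{eq:cond} gives $w_i<\min\{\theta_{\max},\Delta\}\leq c$, so the first expression is less than $-1/c$.

At least one element of $J$ is in $B$, and at most one is outside. Hence $\varphi_k(B,w)$ strictly decreases. The strict inequalities in \eqref{eq:region} persist by continuity, and \eqref{eq:slack} still holds. This contradicts the maximality of $\sum_jw_j$.
\end{proof}

\subsection{Unlimited interaction}

For the constraints with $B=[m]\setminus\{k\}$, neither \eqref{eq:cond} nor a limit on the number of rounds is needed.

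\begin{thm}\label{thm:two}
In the scalar case, for every rate vector in $\RR{INT}(D)$ there is a $w\in\prod_j(0,\theta_j]$ with $\sum_jw_j=\Delta$ and
\begin{equation}\label{eq:incoming}
\sum_{j\neq k}R_j\geq\varphi_k([m]\setminus\{k\},w),\qquad k\in[m].
\end{equation}
Consequently, for two Gaussian sources with variances $\sigma_1^2,\sigma_2^2$ and correlation $\rho\in(0,1)$, we have $\RR{INT}(D)=\RR{CSR}(D)$. This region consists of the pairs $R_1,R_2\geq0$ with
\begin{equation}\label{eq:closed}
D\geq(1-\rho^2)\frac{\sigma_1^2e^{2R_2}+\sigma_2^2e^{2R_1}+2\rho\sigma_1\sigma_2}{e^{2(R_1+R_2)}-\rho^2}.
\end{equation}
\end{thm}

\begin{proof}
Take $w$ from Proposition~\ref{prop:outer}. Since $\sum_jw_j\leq\Delta\leq\sum_{j\geq1}\theta_j$, there is a $t\geq1$ such that the numbers $w_j'=\min\{tw_j,\theta_j\}$ sum to $\Delta$.

Fix $k$ and let $B=[m]\setminus\{k\}$. Suppose that $w_j'=tw_j$ for some $j\in B$. Passing from $w$ to $w'$ then lowers $\sum_{j\in B}r_j$ by at least $\frac12\log t$, and raises $\frac12\log(T+w_k)$ by at most $\frac12\log t$. The denominator $\theta_0+\theta_k$ is unchanged. So $\varphi_k(B,w')\leq\varphi_k(B,w)$. Otherwise $w_j'=\theta_j$ for all $j\in B$. Then $T+w_k'=\theta_0+\theta_k$ and $\varphi_k(B,w')=0$. In both cases $w'$ satisfies \eqref{eq:incoming}.

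For $m=2$, these are all the nontrivial constraints in \eqref{eq:region}, so both regions equal $\RR{G}(D)$. The best test channels at given rates have $I(X_j;U_j|X_{3-j})=R_j$. Observing $U_j$ then multiplies the $j$th diagonal entry of the precision matrix of $(X_1,X_2)$ by $e^{2R_j}$. Inverting this matrix and summing its entries gives \eqref{eq:closed}.
\end{proof}

We turn to the identical vector case. For $0\prec V\preceq I$, let
\begin{align*}
\mathsf D(V)&=\big((mV)^{-1}-\Theta^{-1}\big)^{-1},\\
\mathsf R(V)&=\frac m2\log\frac1{\det V}\\
&\quad+\frac m{2(m-1)}\log\frac{\det(\Theta-(m-1)V)}{\det(\theta_0+I)}.
\end{align*}

\begin{thm}\label{thm:vector}
In the identical vector case, for all $m\geq2$, $d\geq1$ and $D\succ0$, the minimum of $\sum_jR_j$ over $\RR{INT}(D)$ is
\[
\min\{\mathsf R(V):0\prec V\preceq I,\ \mathsf D(V)\preceq D\}.
\]
It is attained in one round with equal rates. If $D\preceq\Cov(Z)$, the minimizer is $V=\frac1m(D^{-1}+\Theta^{-1})^{-1}$.
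\end{thm}

\begin{proof}
For achievability, take $w_j=V$ in the proof of Proposition~\ref{prop:inner}. By \eqref{eq:Gdist}, the distortion is $\mathsf D(V)$. Let $P=\Theta-(m-1)V$. For $|B|=b$, the quantity \eqref{eq:Grate} equals
\[
F(b)=-\frac b2\log\det V+\frac12\log\frac{\det P}{\det(P-b(I-V))}.
\]
The function $F$ is convex on $[0,m-1]$ and $F(0)=0$. So the rates $R_j=F(m-1)/(m-1)$ satisfy \eqref{eq:BT}, and they sum to $\mathsf R(V)$.

For the converse we add the bounds \eqref{eq:cut} over the sets $B=[m]\setminus\{k\}$, as in the omniscience problem \cite{CN}. With \eqref{eq:additive} this gives
\begin{align*}
&n(m-1)\sum_jR_j+o(n)\\
&\quad\geq\sum_k\big[I(S^n;W|X_k^n)+(m-1)I(X_k^n;W|S^n)\big].
\end{align*}
Let $V_n=\Delta_n/m$. Then $\mathsf D(V_n)=D_n$. Since $D_n\preceq\Cov(Z)=\mathsf D(I)$, we have $V_n\preceq I$. Apply \eqref{eq:avg} to each term with $V=V_n$ and $\lambda=m-1$. This is allowed because $G\preceq V_n^{-1}$. Using $T_n+V_n=\Theta-(m-1)V_n$, we obtain
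\begin{align*}
\sum_jR_j+o(1)&\geq\mathsf R(V_n)\\
&\quad+\frac{\tr\big[(\lambda V_n^{-1}-G)(\Delta_n-\sum_kC_k)\big]}{2(m-1)}.
\end{align*}
The trace is nonnegative by \eqref{eq:cov}. Since $\mathsf R(V)\geq-\frac m2\log\det V$, the matrices $V_n$ have a positive definite limit point $V$. It satisfies $\sum_jR_j\geq\mathsf R(V)$, and $\mathsf D(V)\preceq D$ by \eqref{eq:Dn}.

The last claim holds because $\mathsf R$ is decreasing in $V$, and $\mathsf D(V)\preceq D$ is equivalent to $V\preceq\frac1m(D^{-1}+\Theta^{-1})^{-1}$.
\end{proof}

\section{Numerical comparison of bounds}\label{sec:compare}

Let $d=1$ and $\theta_1=\dots=\theta_m=1$. By Theorem~\ref{thm:vector}, the minimum total rate is
\begin{equation}\label{eq:total}
\frac m2\log\frac m\Delta+\frac m{2(m-1)}\log\frac{\Theta-\frac{m-1}m\Delta}{\theta_0+1}.
\end{equation}
Table~\ref{tab} compares \eqref{eq:total} with three bounds.
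\begin{itemize}
\item The Wyner--Ziv (WZ) lower bound \cite{WZ} reveals all other sources to the decoder of each terminal's messages. It equals $\frac m2\log\frac{\Theta}{(\Theta-1)D}$.
\item The CEO sum rate \cite{Oohama,PTR} is an upper bound. It equals $\frac m2\log\frac m\Delta+\frac12\log\frac T{\theta_0}$.
\item The lattice version \cite{KP} of Lossy K\"orner--Marton (LKM) coding \cite{KM} gives the upper bound $\frac m2\log(m\sigma_Z^2/D)$.
\end{itemize}
The first and third are the Gaussian counterparts of bounds in \cite{AD}. As $\theta_0\to0$, both upper bounds diverge while \eqref{eq:total} stays bounded. In SGD terms, the optimal rate remains bounded however large the gradient is relative to the sampling noise.

\begin{table}[h]
\centering
\caption{Total rate in bits per letter, for $\theta_0=0.01$ and $D=0.1$.}
\label{tab}
\begin{tabular}{c|cccc}
$m$&WZ&Exact \eqref{eq:total}&CEO&LKM\\\hline
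2&4.31&5.35&8.18&12.97\\
4&7.47&12.02&15.02&31.94\\
8&14.06&27.06&30.17&75.87
\end{tabular}
\end{table}

No bound that drops the CR constraint can be tight at small $D$. Without the constraint, terminal $k$ may output $\EV[Z|U_{[m]},X_k]$, and $w_j=\Delta/(m-1)$ then suffices. As $D\to0$ this saves $\frac m2\log\frac m{m-1}$ in total, which is one bit when $m=2$. The same gap affects \cite[Theorem~2]{RE}, whose converse bounds each direction separately. With its free parameters $\kappa$ set to zero, the two bounds stated there approach the WZ rates as $D\to0$. By \eqref{eq:closed}, those rate pairs are not achievable.

The sign of the correlation matters when $m\geq3$. Consider exchangeable unit-variance sources whose correlation tends to $-1/(m-1)$, with $D=\sigma_Z^2/2$. The LKM rate stays at $\frac m2\log(2m)$. Symmetric Gaussian test channels need noise variance $\sigma_Z^2/m\to0$, so their rates in \eqref{eq:BT} diverge. Thus the scheme that is optimal for every positive correlation can be far from optimal for negative correlation.

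\section{Conclusion}\label{sec:concl}

We determined exact CSR rates for terminals that hold noisy observations of a common Gaussian source and communicate by broadcast. The converse appends the agreed reconstruction to the transcript and applies Proposition~\ref{prop:key} to the resulting conditional laws.

For $m\geq3$, we have not determined the one-round scalar region when \eqref{eq:cond} fails, although Propositions~\ref{prop:inner} and~\ref{prop:outer} remain valid there. We have also not determined the entire interactive region for $m\geq3$. Finally, our model charges each broadcast once. The exact cost on point-to-point networks, such as the butterfly considered in \cite{AD}, is a separate question.

\end{document}
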